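\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\opn}[2]{\|#1\|_{\ell^{#2}\to\ell^{#2}}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof of three BIBO stability criteria]{A short proof of three BIBO stability criteria for boundary-coupled 1-D transport systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short time-domain proof of the three sufficient conditions for bounded-input bounded-output (BIBO) stability found by Schwenninger and Wierzba. As in their theorem, the systems are 1-D hyperbolic boundary control systems that have a $C^1$ diagonalisation with vanishing zeroth-order term. The proof uses characteristics and one geometric series, and it treats the three conditions together. For the same class we also show, as they conjectured, that the third condition holds whenever the boundary reflection matrix is a strict Euclidean contraction.
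\end{abstract}

\maketitle

\section{Introduction}

Strings, transmission lines and many other port-Hamiltonian systems \cite{JZ} are modelled by hyperbolic equations on an interval, with control and observation at the endpoints. Such a system is \emph{BIBO stable} if, when started from rest, the supremum of its output is bounded by a fixed multiple of the supremum of its input. For finitely many inputs and outputs, this holds exactly when the transfer function is the Laplace transform of a measure of bounded total variation \cite[Thm.~3.4]{SWZ}. Recent work on the abstract theory can be found in \cite{AW}.

Schwenninger and Wierzba \cite[Thm.~29]{SW} turned this characterisation into three sufficient conditions for systems that diagonalise into transport equations coupled only at the boundary. Their proof expresses the transfer function through the fundamental solution of an ODE and factorises it with the help of an auxiliary system and the generation theorem of \cite{JMZ}. One factor is then expanded in a Neumann series, which is transformed back term by term and estimated by a separate induction for each condition.

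Related results are known from other directions. For real, strictly hyperbolic systems, Bastin, Coron and Hayat \cite[Thm.~2.3, Rem.~2.3]{BCH} use Lyapunov functions to prove input-to-state stability in sup norms, under a hypothesis that corresponds to the second of the three conditions. The reduction of hyperbolic systems to difference equations along characteristics is classical, see Cooke and Krumme \cite{CK}. It is used to study $L^p$ exponential stability in \cite{CMS,BFLP}, and input-to-state stability of difference equations is treated in \cite{ABP}.

In this note we use that reduction to prove the whole of \cite[Thm.~29]{SW}. We keep the diagonalisation and the Neumann series of \cite{SW}, but apply the series directly to the incoming boundary values of a solution. A single submultiplicativity inequality then replaces the three inductions. The transfer function is not needed, and neither are the theorems of \cite{SWZ} and \cite{JMZ}. From semigroup theory we use only the uniqueness of classical solutions.

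Section~\ref{sec:class} fixes the system class and Section~\ref{sec:proof} contains the proof. Section~\ref{sec:contraction}, on which the proof does not depend, settles \cite[Conj.~36]{SW}, which concerns the same class.

\subsection{Notation}
Let $\K\in\{\R,\mathbb{C}\}$ and let $I_n$ be the identity matrix. For a matrix $B$ we write $|B|$ for the matrix of the absolute values of its entries. Inequalities between vectors or matrices are entrywise. Recall that $\opn{B}{\infty}$ is the largest row sum of $|B|$.

All measures below are finite sums $\nu=\sum_i B_i\delta_{\theta_i}$ with $B_i\in\K^{n\times n}$ and distinct $\theta_i\ge0$. The Laplace transform of $\nu$ is $\sum_iB_ie^{-s\theta_i}$, and $[\nu]:=\sum_i|B_i|$ is the matrix of the total variations of its entries. For a continuous $f\colon\R\to\K^n$ that vanishes on $(-\infty,0]$, let $[f]_t$ be the vector with entries $\sup_{r\le t}|f_j(r)|$. As $\delta_\theta*\delta_\eta=\delta_{\theta+\eta}$ and $\delta_\theta*f=f(\cdot-\theta)$, the triangle inequality gives
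\begin{equation}\label{eq:triangle}
 [\nu*\nu']\le[\nu][\nu'],\qquad [\nu*f]_t\le[\nu][f]_t .
\end{equation}

\section{The class of boundary control systems}\label{sec:class}

For $\xi\in[a,b]$ and $t\ge0$ consider
\begin{equation}\label{eq:system}
\begin{gathered}
 \partial_tx=P_1\partial_\xi(\Ham x)+P_0\Ham x,\\
 u(t)=\widetilde W_B\begin{bmatrix}(\Ham x)(b,t)\\(\Ham x)(a,t)\end{bmatrix},\qquad
 y(t)=\widetilde W_C\begin{bmatrix}(\Ham x)(b,t)\\(\Ham x)(a,t)\end{bmatrix}.
\end{gathered}
\end{equation}
The following hypotheses are Assumptions 1, 18 and 22 of \cite{SW}. They are in force throughout.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item The matrix $P_1\in\K^{n\times n}$ is self-adjoint and invertible. The coefficients $P_0,\Ham$ belong to $L^\infty([a,b],\K^{n\times n})$, and $\Ham$ is self-adjoint and uniformly positive definite. The matrices $\widetilde W_B,\widetilde W_C\in\K^{n\times2n}$ together have $2n$ independent rows.
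\item On $X=L^2([a,b],\K^n)$, the operator $Ax=P_1(\Ham x)'+P_0\Ham x$ with domain
\[
 \mathrm D(A)=\Bigl\{x\in X \Bigm| \Ham x\in H^1,\ \widetilde W_B\Bigl[\begin{smallmatrix}(\Ham x)(b)\\(\Ham x)(a)\end{smallmatrix}\Bigr]=0\Bigr\}
\]
generates a $C_0$-semigroup $\mathbb T$.
\item We have $P_1\Ham=S^{-1}P_1^D\Ham^DS$, where $P_1^D=\diag(I_m,-I_{n-m})$ with $0\le m\le n$, the matrix function $S$ is $C^1$ and pointwise invertible, and $\Ham^D=\diag(h_1,\dots,h_n)$ with positive $h_j\in C^1([a,b])$.
\item The coefficient $P_0^D:=S\bigl((S^{-1})'+P_0P_1^{-1}S^{-1}\bigr)P_1^D$ vanishes.
\end{enumerate}
\end{assumption}

A \emph{classical solution} is a triple $(u,x,y)$ satisfying \eqref{eq:system} in which $u$ and $y$ are continuous, $x\in C^1([0,\infty),X)$, and $\Ham x(t)\in H^1$ for all $t$.

\begin{definition}[{\cite[Def.~3]{SW}}]
The system is \emph{BIBO stable} if there is $c>0$ such that
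$\|y\|_{L^\infty([0,t])}\le c\|u\|_{L^\infty([0,t])}$ for all $t>0$ and all classical solutions with $x(0)=0$ and smooth, compactly supported $u$.
\end{definition}

\section{An approach to BIBO stability via characteristics}\label{sec:proof}

\subsection{The diagonal system}
Following \cite[Sec.~3.3]{SW}, put $z=\Ham^DSx$, so that $\Ham x=P_1^{-1}S^{-1}P_1^Dz$. Multiplied by $S$, the differential equation becomes
\[
 (\Ham^D)^{-1}\partial_tz=P_1^D\partial_\xi z+P_0^Dz=P_1^D\partial_\xi z .
\]
This change of variables leaves $u$ and $y$ untouched, so BIBO stability means the same for the original and the diagonalised system. With the travel times
\[
 \tau_j(\xi)=\int_\xi^b\frac{\dd\eta}{h_j(\eta)}\ \ (j\le m),\qquad
 \tau_j(\xi)=\int_a^\xi\frac{\dd\eta}{h_j(\eta)}\ \ (j>m),\qquad
 \lambda_j=\int_a^b\frac{\dd\eta}{h_j(\eta)},
\]
the equation reads
\begin{equation}\label{eq:transport}
 \partial_\xi z_j+\tau_j'\,\partial_tz_j=0,\qquad 1\le j\le n.
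\end{equation}

Let $v_j(t)$ be the value of $z_j(\cdot,t)$ at the endpoint where $\tau_j=0$, and $w_j(t)$ its value at the endpoint where $\tau_j=\lambda_j$. The incoming values $v$ and the outgoing values $w$ list each entry of $z(b,t)$ and $z(a,t)$ once. The boundary relations in \eqref{eq:system} therefore take the form
\begin{equation}\label{eq:boundary}
 u=Kv-Lw,\qquad y=C_1v+C_2w
\end{equation}
with uniquely determined matrices $K,L,C_1,C_2\in\K^{n\times n}$.

\subsection{Incoming and outgoing values}
Both lemmas of this subsection are known. The first is contained in \cite[Thm.~1.5]{JMZ}, see also \cite{ZGMV}, and the second is the method of characteristics. We prove them directly.

\begin{lemma}\label{lem:K}
The matrix $K$ is invertible.
\end{lemma}

\begin{proof}
Let $Kd=0$, and put $\varphi(t)=\max(t,0)^2$. The $C^1$ functions $z_j(\xi,t)=d_j\varphi(t-\tau_j(\xi))$ solve \eqref{eq:transport} and vanish at $t=0$. For $0\le t\le t_0:=\min_j\lambda_j$ they have $v(t)=t^2d$ and $w(t)=0$, hence $u(t)=0$. On $[0,t_0]$ the corresponding $x$ is thus a classical solution of $\dot x=Ax$ with $x(0)=0$. The function $t\mapsto\mathbb T(t_0-t)x(t)$ has derivative zero, so $x(t_0)=0$. Hence $t_0^2d=v(t_0)=0$.
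\end{proof}

\begin{lemma}\label{lem:delay}
Extend a classical solution with $x(0)=0$ by zero to $t<0$. Then $v$ and $w$ are continuous on $\R$, and $w_j(t)=v_j(t-\lambda_j)$ for all $t$ and $j$.
\end{lemma}

\begin{proof}
Since $z\in C^1([0,\infty),X)$, equation \eqref{eq:transport} shows that $t\mapsto z(\cdot,t)$ is continuous with values in $H^1$. So $z$ is continuous on $[a,b]\times\R$. Let $F(\xi,t)=\int_0^tz_j(\xi,r)\dd r$. Then $\partial_tF=z_j$, and integrating \eqref{eq:transport} in time gives $\partial_\xi F=-\tau_j'z_j$. Thus $F$ is $C^1$, and by the chain rule $F(\xi,t+\tau_j(\xi))$ does not depend on $\xi$. Neither does its time derivative $z_j(\xi,t+\tau_j(\xi))$. Comparing the two endpoints gives $v_j(t)=w_j(t+\lambda_j)$.
\end{proof}

\subsection{The sufficient conditions}
By Lemma~\ref{lem:K} we may define the \emph{reflection matrix} $M=K^{-1}L$. We also set
\[
 \mu=M\diag(\delta_{\lambda_1},\dots,\delta_{\lambda_n}),\qquad N_k=[\mu^{*k}],
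\]
where $\mu^{*0}=I_n\delta_0$. The relation $u=K(v-Mw)$ is the decomposition in \cite[Prop.~20]{SW}, so $K$ and $M$ are the matrices used there. The Laplace transform of $\mu^{*k}$ is $(M\mathbf U(s))^k$ with $\mathbf U(s)=\diag(e^{-s\lambda_1},\dots,e^{-s\lambda_n})$. In the notation of \cite{SW} we therefore have
\[
 (N_k)_{p,q}=\bigl\|\bigl((M\mathbf U(s))^k\bigr)_{p,q}\bigr\|_{\mathcal M}.
\]

\begin{theorem}[{Schwenninger and Wierzba \cite[Thm.~29]{SW}}]\label{thm:main}
Let Assumption~\ref{ass} and one of the following conditions hold.
\begin{enumerate}
\item $\opn{M}{\infty}<1$.
\item The series $\sum_{k\ge0}|M|^k$ converges, as it does when $|M|$ has norm less than $1$ in some submultiplicative matrix norm.
\item For some $k_0\ge1$, every row sum of $N_{k_0}$ is less than $1$.
\end{enumerate}
Then $N:=\sum_{k\ge0}N_k$ is finite in every entry, and the system is BIBO stable.
\end{theorem}

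\begin{proof}
Each condition yields a $k_0\ge1$ for which $\sum_\ell(N_{k_0})^\ell$ converges. Indeed, as $N_1=|M|$, condition (2) says this with $k_0=1$, while (1) and (3) say that $\opn{N_1}{\infty}<1$ and $\opn{N_{k_0}}{\infty}<1$, respectively. By \eqref{eq:triangle} we have $N_{r+\ell k_0}\le N_r(N_{k_0})^\ell$, and so
\[
 N\le\sum_{r=0}^{k_0-1}N_r\sum_{\ell=0}^\infty(N_{k_0})^\ell<\infty .
\]

Now take any classical solution with $x(0)=0$. By \eqref{eq:boundary} and Lemma~\ref{lem:delay},
\[
 v=K^{-1}u+\mu*v .
\]
Iterating this identity and applying \eqref{eq:triangle} gives, for all $\ell\ge1$ and $t>0$,
\[
 [v]_t=\Bigl[\,\sum_{k=0}^{\ell-1}\mu^{*k}*K^{-1}u+\mu^{*\ell}*v\Bigr]_t\le N|K^{-1}|[u]_t+N_\ell[v]_t .
\]
The last term tends to zero as $\ell\to\infty$, because $N_\ell\to0$ and $[v]_t$ is finite. Since $[w]_t\le[v]_t$ by Lemma~\ref{lem:delay}, the output equation in \eqref{eq:boundary} yields
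\[
 [y]_t\le\bigl(|C_1|+|C_2|\bigr)N|K^{-1}|\,[u]_t .
\]
The matrix on the right depends neither on $t$ nor on the solution.
\end{proof}

\begin{remark}
If $N$ is finite, then $N_k\to0$ and (3) holds. Hence $(1)\Rightarrow(2)\Rightarrow(3)$, and (3) is equivalent to the finiteness of $N$.
\end{remark}

\section{The case of a strictly contractive reflection matrix}\label{sec:contraction}

Conjecture~36 of \cite{SW} asserts that $\opn{M}{2}<1$ implies condition (3). This is true because $\mu^{*k}$ has only polynomially many atoms, each of which is exponentially small. The idea of counting delays in this way comes from the stability theory of difference equations, see \cite{CMS,BFLP}.

\begin{proposition}\label{prop:contraction}
Under Assumption~\ref{ass}, for all $k\ge1$ and $1\le p,q\le n$,
\[
 (N_k)_{p,q}\le(k+1)^n\opn{M}{2}^k .
\]
In particular, if $\opn{M}{2}<1$, then condition \textup{(3)} of Theorem~\ref{thm:main} holds and the system is BIBO stable.
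\end{proposition}

\begin{proof}
The $(p,q)$ entry of $(M\diag(\zeta_1,\dots,\zeta_n))^k$ is a polynomial $\sum_\alpha c_\alpha\zeta^\alpha$ with $\alpha\in\{0,\dots,k\}^n$. On the torus $|\zeta_1|=\dots=|\zeta_n|=1$ the diagonal factor is unitary, so the modulus of this polynomial is at most $\opn{M}{2}^k$ there. Its Fourier coefficients $c_\alpha$ obey the same bound. The $(p,q)$ entry of $\mu^{*k}$ is $\sum_\alpha c_\alpha\delta_{\alpha_1\lambda_1+\dots+\alpha_n\lambda_n}$, whose total variation is at most $\sum_\alpha|c_\alpha|$. This proves the estimate. If $\opn{M}{2}<1$, it follows that $N_k\to0$.
\end{proof}

\begin{example}
The matrix $M=\frac12\left[\begin{smallmatrix}-1&-1\\-1&1\end{smallmatrix}\right]$ satisfies neither (1) nor (2). In \cite[Ex.~30]{SW}, condition (3) is verified for this matrix with two equal travel times. As $\opn{M}{2}=1/\sqrt2$, Proposition~\ref{prop:contraction} gives (3) for all travel times.
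\end{example}

\section{Conclusion}

Under Assumption~\ref{ass}, the three criteria all express that the equation $v=K^{-1}u+\mu*v$ can be solved by a series that converges absolutely in total variation. The hypothesis $P_0^D=0$ is what makes the outgoing values pure delays of the incoming ones. We make no claim about systems with $P_0^D\ne0$. In particular, we do not address the separate criterion \cite[Thm.~33]{SW}, which assumes exponential stability on $L^1$, or the conjectures of \cite{SW} for the general system class.

\begin{thebibliography}{99}

\bibitem{AW}
S.~Arora and A.~A. Wierzba.
\newblock BIBO stability in infinite dimensions: extensions and limitations of finite-dimensional theory, arXiv:2610.27138, 2026.

\bibitem{ABP}
J.~Auriol and D.~Bresch-Pietri.
\newblock On input-to-state stability of linear difference equations and its characterization with a Lyapunov functional.
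\newblock In {\em IFAC World Congress}, Yokohama, 2023. hal-04051122.

\bibitem{BFLP}
L.~Baratchart, S.~Fueyo, G.~Lebeau, and J.-B. Pomet.
\newblock Sufficient stability conditions for time-varying networks of telegrapher's equations or difference-delay equations.
\newblock {\em SIAM Journal on Mathematical Analysis}, 53, 2021. arXiv:1911.13003.

\bibitem{BCH}
G.~Bastin, J.-M. Coron, and A.~Hayat.
\newblock Input-to-state stability in sup norms for hyperbolic systems with boundary disturbances.
\newblock {\em Nonlinear Analysis}, 208:112300, 2021. Numbering as in arXiv:2004.12026.

\bibitem{CMS}
Y.~Chitour, G.~Mazanti, and M.~Sigalotti.
\newblock Stability of non-autonomous difference equations with applications to transport and wave propagation on networks.
\newblock {\em Networks and Heterogeneous Media}, 11, 2016. arXiv:1504.01116.

\bibitem{CK}
K.~L. Cooke and D.~W. Krumme.
\newblock Differential-difference equations and nonlinear initial-boundary value problems for linear hyperbolic partial differential equations.
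\newblock {\em Journal of Mathematical Analysis and Applications}, 24:372--387, 1968.

\bibitem{JMZ}
B.~Jacob, K.~Morris, and H.~Zwart.
\newblock $C_0$-semigroups for hyperbolic partial differential equations on a one-dimensional spatial domain.
\newblock {\em Journal of Evolution Equations}, 15(2):493--502, 2015.

\bibitem{JZ}
B.~Jacob and H.~J. Zwart.
\newblock {\em Linear Port-Hamiltonian Systems on Infinite-dimensional Spaces}.
\newblock Springer, Basel, 2012.

\bibitem{SW}
F.~L. Schwenninger and A.~A. Wierzba.
\newblock BIBO stability of 1-D hyperbolic boundary control systems, arXiv:2410.12697, 2024.

\bibitem{SWZ}
F.~L. Schwenninger, A.~A. Wierzba, and H.~Zwart.
\newblock On BIBO stability of infinite-dimensional linear state-space systems.
\newblock {\em SIAM Journal on Control and Optimization}, 62(1):22--41, 2024.

\bibitem{ZGMV}
H.~Zwart, Y.~Le Gorrec, B.~Maschke, and J.~Villegas.
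\newblock Well-posedness and regularity of hyperbolic boundary control systems on a one-dimensional spatial domain.
\newblock {\em ESAIM: COCV}, 16(4):1077--1093, 2010.

\end{thebibliography}
\end{document}
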